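# Patterned random matrices: hidden rigidity of reverse cyclic matrices with additional zeros

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Gaussian reverse cyclic matrices of odd size $n$ in which the last $(n-1)/2$ entries of the first row vanish, with the eigenvalues labelled by their wave numbers. For $n=3$ the zeros force an inequality between the two levels. We find the joint distribution for every $n$ and show that this constraint tightens as $n$ grows. The other levels confine the square of the trivial eigenvalue to a window of width of order $1/n$, whose limiting law we compute. If a fixed number of consecutive levels with bulk wave numbers is removed, exactly two linear combinations of their squares can be recovered from the rest. The optimal errors are of order $1/n$ and $1/\log^2 n$. Thus one or two consecutive missing levels can be restored, but three cannot. The main tool is a criterion, uniform in $n$, for a translation of the squared levels to be undetectable.

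## 1. Introduction

Poisson spacings are usually taken as a sign that levels are independent. A spacing distribution, however, tests only a few levels at a time. A more searching test asks what all the other levels reveal about a missing one. This is Kolmogorov's interpolation problem for stationary sequences [1], and it underlies the notions of rigidity and tolerance of Ghosh and Peres [2].

Among patterned matrices, Gaussian reverse cyclic matrices have independent levels [3]. Ali and Srivastava [4] set $(n-1)/2$ consecutive entries of the first row to zero. For $n=3$ they found that the joint density vanishes unless the trivial eigenvalue is at most twice the non-trivial one in modulus. For $n=101$ their numerical spacing distributions agree with those of the unconstrained ensemble. What has become of the wall that is present at $n=3$?

We show that it closes in on the spectrum. Throughout, the entries are Gaussian and each level carries its wave number. Theorem 1 says that a translation of the squared levels is asymptotically undetectable exactly when its trigonometric interpolant tends to zero in $L^{1/2}$. Theorem 2 determines what can be recovered about a block of missing bulk levels, and at what precision. Theorem 3 is the large $n$ form of the inequality of [4].

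The closest earlier results are of three kinds.

- *Linear* rigidity is governed by the spectral density [1,5], and linear recovery of missing Fourier intensities from oversampled data is studied in [6]. In our ensemble linear methods recover only one of the two combinations, and for the trivial eigenvalue their error is of order $(\log n)^{-1/2}$ instead of $1/n$. Lachièze-Rey [5] remarks that the known models which are rigid but not linearly rigid come from network constructions. Ours is a finite-$n$ example of a different kind.
- Yakir and Zeitouni [7] found the law of the minimum modulus of a Gaussian polynomial, and Cook and Nguyen [8] proved its universality. Section 5 adapts their linearization on a net to an oscillating threshold.
- Translation estimates for polynomial images of Gaussian measures are proved by integration by parts in [9,10], in a fixed target dimension. We use the same starting point, but need constants that do not grow with the number of levels.

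Section 2 gives the joint distribution. Sections 3, 4 and 5 treat translations, missing levels and the trivial eigenvalue.

## 2. Reverse cyclic matrices with additional zeros

Let $n=2m+1$ and $H_{ij}=a_{(i+j)\bmod n}$ for $0\le i,j<n$. Take $a_0,\dots,a_m$ independent $\mathcal N(0,1/(m+1))$ and set the other entries to zero. This is the weight $\exp(-A\,\mathrm{Tr}H^2)$ with $A=(m+1)/2n$. Put
$$f(z)=\sum_{j=0}^m a_jz^j,\qquad g(z)=z^mf(1/z).$$
The trivial eigenvalue is $E_0=f(1)$. For $1\le k\le m$, the plane of the $k$th sine and cosine modes carries the eigenvalues $\pm E_k$, where $E_k=|f(e^{2\pi ik/n})|$ [11]. We work with the squared levels $X_k=E_k^2$, which have mean one, and write $X=(X_0,\dots,X_m)$.

Define
$$Z(t)=e^{-i\pi mt/n}f(e^{2\pi it/n}),\qquad T(t)=|Z(t)|^2=\sum_{|l|\le m}c_le^{2\pi ilt/n},$$
where $c_l=\sum_ja_ja_{j+|l|}$. For $\delta\in\mathbb R^{m+1}$ let $S_\delta$ be the cosine polynomial of degree at most $m$ and period $n$ with $S_\delta(k)=\delta_k$ for $0\le k\le m$. Explicitly,
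$$S_\delta(t)=\delta_0D(t)+\sum_{k=1}^m\delta_k\,[D(t-k)+D(t+k)],\qquad D(t)=\frac{\sin\pi t}{n\sin(\pi t/n)}. \tag{1}$$
The zeros in the first row make the degree of $T$ just small enough that
$$S_X=T\ge0. \tag{2}$$
In the simplest case $n=3$, this reads $0\le X_0\le4X_1$, which is the wall of [4].

**Proposition 1.** *The support of $X$ is the convex cone $\{S_X\ge0\}$, and its density is, almost everywhere,*
$$P(X)=\Big(\frac A\pi\Big)^{\frac{m+1}2}e^{-A(X_0+2X_1+\dots+2X_m)}\sum_f\frac1{|J(f)|},\qquad J(f)=2a_m^{m+1}\prod_{i\le j}(1-z_iz_j).$$
*The sum is over the real polynomials $f=a_m\prod_i(z-z_i)$ with $|f(e^{2\pi it/n})|^2=S_X(t)$.*

*Proof.* By the Fejér–Riesz theorem, every non-negative cosine polynomial has such a factorization. The Jacobian of $a\mapsto c$ is classical, and can be found as follows.

Write $T=c_m\prod(x-x_i)$, where $x=z+z^{-1}$, $x_i=z_i+z_i^{-1}$ and $c_m=(-1)^ma_m^2\prod z_i$. Let $\Delta$ denote the Vandermonde product. Up to sign, the maps $(a_m,z_i)\mapsto a$, $(c_m,x_i)\mapsto c$ and $(a_m,z_i)\mapsto(c_m,x_i)$ have Jacobians
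$$a_m^m\Delta(z),\qquad c_m^m\Delta(x),\qquad \frac{2c_m}{a_m}\prod_i(1-z_i^{-2}).$$
Since $x_i-x_j=(z_i-z_j)(1-1/(z_iz_j))$, the Jacobian of $a\mapsto c$ is $\pm J$. The map $c\mapsto X$ is the Fourier transform on even sequences. Its square is $n$ times the identity, so its determinant has modulus $n^{(m+1)/2}$. Changing variables gives the formula. ∎

For $n=3$ there are four equal terms, and one recovers the density of [4]. For later use, note that
$$J^2=\pm4f(1)f(-1)\,\mathrm{Res}(f,g), \tag{3}$$
where the resultant is taken in formal degrees $(m,m)$.

## 3. Translations of the spectrum

From now on $n$ is sufficiently large. The symbols $\lesssim,\gtrsim,\asymp$ and the constants $c,C$ are uniform in $n$. Set
$$N(\delta)=\int_0^{n/2}|S_\delta(t)|^{1/2}\,dt .$$

**Theorem 1.** *There is an absolute constant $C$ such that, for every non-zero $\delta\in\mathbb R^{m+1}$, the total variation distance between the laws of $X$ and $X+\delta$ satisfies*
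$$1-CN(\delta)^{-1/3}\le d_{TV}(X,X+\delta)\le CN(\delta)^{1/3}.$$

For integers $q\ge1$ we have $d_{TV}(X,X+q\delta)\le q\,d_{TV}(X,X+\delta)$ and $N(q\delta)=\sqrt q\,N(\delta)$. Hence the distance tends to zero if and only if $N(\delta)$ does.

In the proof we write $S=S_\delta$ and $N=N(\delta)$. Let $Q$ be the polynomial of degree at most $2m$ with $Q(z)=z^mS(t)$ at $z=e^{2\pi it/n}$.

### 3.1. Near common zeros of $f$ and $g$

Put $\rho=(|f|^2+|g|^2)^{1/2}$, so that $\rho(1/z)=|z|^{-m}\rho(z)$. By (3), $J\ne0$ exactly when $\rho>0$ on the closed unit disc $\mathbb D$.

Take a Whitney covering of $\mathbb D$ by cells
$$B=\mathbb D\cap\{|z-z_B|\le\ell_B/8\},\qquad z_B\in\mathbb D,\quad \ell_B=1-|z_B|+1/m.$$
Let $2B$ and $4B$ be the full discs about $z_B$ of radii $\ell_B/4$ and $\ell_B/2$. The covering is chosen so that the discs $4B$ have bounded overlap. Each cell is convex and has area $\asymp\ell_B^2$. The $O(1)$ cells within distance $10/m$ of $\pm1$ are called *corner cells*. Define
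$$w_B=(m\ell_B)^{-1/2},\qquad R_B=\max_{2B}\rho,\qquad \mu_B=\min_B\rho,\qquad \sigma_B=\max_{2B}|Q|,$$
and let $\alpha_B(u)$ be the fraction of the area of $B$ on which $\rho\le u$.

On $4B$ we have $\mathbb E\rho^2\lesssim w_B^2$, so $\mathbb ER_B^2\lesssim w_B^2$ by the mean value inequality. By Cauchy's estimate, $|f'|+|g'|\lesssim R_B/\ell_B$ on $B$. Shrinking $B$ by a factor $cu/R_B$ about a minimum point of $\rho$ therefore gives
$$\alpha_B(u)\gtrsim u^2/R_B^2\qquad\text{for }2\mu_B\le u\le2R_B. \tag{4}$$

Next, $|Q|^{1/2}$ is subharmonic, so $\sigma_B^{1/2}\lesssim\ell_B^{-2}\int_{4B}|Q|^{1/2}$. Its means over circles of radius at most $1+1/m$ are $O(N/m)$; outside $\mathbb D$ this follows from $Q(z)=z^{2m}Q(1/z)$. The cells with $\ell_B\asymp2^i/m$ thus have $\sum\sigma_B^{1/2}\lesssim2^{-i}N$. Summing over $i$,
$$\sum_B\sigma_B^{1/2}/w_B\lesssim N. \tag{5}$$
In particular,
$$\sup|S|\lesssim N^2,\qquad \sum_{0\le j\le m}\ \max_{[j,j+1]}|S'|^{1/2}\lesssim N. \tag{6}$$

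**Lemma 1.** *Let $\kappa=7/3$ for corner cells and $\kappa=3$ for the others. For $u>0$,*
$$\mathbb E[R_B^2\,\alpha_B(uw_B)]\lesssim w_B^2u^\kappa,\qquad \mathbb P(\mu_B\le uw_B)\lesssim u^{\kappa-2}.$$

*Proof.* We may assume $u\le1$. The Gaussian polynomials $f_\pm=(f\pm g)/\sqrt2$ are independent, and $\rho^2=|f_+|^2+|f_-|^2$. For $z=e^{-y+i\theta}\in B$ put
$$\xi=\min(1,|\mathrm{Im}\,z|/\ell_B),\qquad \eta=(1-|z|)/\ell_B,\qquad \beta=\min(1,m|z^2-1|).$$
Choose $1\le j\le m/4$ with
$$|\mathrm{Im}\,z^j|\,(1-|z|^{2j})\gtrsim\xi\eta.$$
If $\ell_B\ge1/100$, take $j=1$. Otherwise take $j\in[1/(8\ell_B),1/(4\ell_B)]$ with $|\sin j\theta|\gtrsim\xi$.

With $M=m-2j$,
$$\sum_{i=0}^M|z^i\pm z^{M-i}|^2=2|z|^M\Big[\sum_{i=0}^M\cosh((2i-M)y)\pm\frac{\sin(M+1)\theta}{\sin\theta}\Big].$$
For one of the signs this is $\gtrsim1/\ell_B$. For both it is $\gtrsim\beta^2/\ell_B$. To see this, use the hyperbolic terms when $y\ge1/m$. When $y<1/m$, use $\sum(\cosh-1)\gtrsim M^3y^2$ together with
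$$M+1-\Big|\frac{\sin(M+1)\theta}{\sin\theta}\Big|\gtrsim M\min(1,M^2\sin^2\theta).$$

So for each sign there is a real polynomial $b$ of unit coefficient norm, with $z^Mb(1/z)=\pm b(z)$ and $|b(z)|^2\gtrsim\beta^2/\ell_B$. The polynomials $b_1=z^jb$ and $b_2=(1+z^{2j})b$ have norm at most 2 and lie in the space on which $f_\pm$ is an isotropic Gaussian vector. At $z$ they satisfy
$$|b_1|+|b_2|\gtrsim|b|,\qquad |\mathrm{Im}(\bar b_1b_2)|=|b|^2|\mathrm{Im}\,z^j|(1-|z|^{2j}).$$
Hence the larger principal standard deviation of $f_\pm(z)\in\mathbb R^2$ is $\gtrsim\beta w_B$, and the product of the two is $\gtrsim\beta^2\xi\eta\,w_B^2$. It follows that
$$\mathbb P(|f_\pm(z)|\le uw_B)\lesssim\min\Big(\frac u\beta,\frac{u^2}{\beta^2\xi\eta}\Big),$$
and for one of the signs $\beta$ may be replaced by 1.

On a cell that is not a corner cell, $\beta\gtrsim1$, and one of $\xi,\eta$ is $\gtrsim1$ throughout. The average of $\min(u^2,u^4/(\xi\eta)^2)$ over such a cell is $O(u^3)$. On a corner cell $\beta\gtrsim(\xi\eta)^{1/2}$, so
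$$\mathbb P(\rho(z)\le uw_B)\lesssim u^{4/3}(\xi\eta)^{-1/3}\cdot u/\beta\lesssim u^{7/3}(\xi\eta)^{-5/6},$$
which is integrable. In both cases $\mathbb E\alpha_B(uw_B)\lesssim u^\kappa$.

The Gaussian correlation inequality [12] states that $\mathbb P(K\cap K')\ge\mathbb P(K)\mathbb P(K')$ for closed symmetric convex sets under a centred Gaussian measure. Applied to $\{\rho(z)\le uw_B\}$ and the sublevel sets of $R_B$, it gives $\mathbb E[R_B^2\alpha_B]\le\mathbb ER_B^2\;\mathbb E\alpha_B$. This proves the first bound.

If $\mu_B\le uw_B$, then either $\alpha_B(2uw_B)=1$ or, by (4), $R_B^2\alpha_B(2uw_B)\gtrsim u^2w_B^2$. Markov's inequality gives the second bound. ∎

### 3.2. Moving the matrix entries

On $\{J\ne0\}$ there is a unique vector field $V$ in the variables $a$ with $VX=\delta$, that is, $V(fg)=Q$. Because it lifts a constant field, $\mathrm{div}\,V=-V\log|J|$. Write $\langle\cdot\rangle_B$ for the area average over $B$, and put
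$$\Phi=\sum_B\Phi_B,\qquad \Phi_B=\sigma_BR_B^2\langle\rho^{-4}\rangle_B.$$

**Lemma 2.** *Almost everywhere, $|\mathrm{div}\,V|\lesssim\Phi$ and $|V\Phi|\lesssim\Phi^2$.*

*Proof.* Summing over $u=2^i\mu_B$ with $i\ge1$, we have
$$\sum_uu^{-4}\alpha_B(u)\lesssim\langle\rho^{-4}\rangle_B. \tag{7}$$
The first term and (4) give
$$\sigma_B/\mu_B^2\lesssim\Phi_B. \tag{8}$$
So $|Q|/\rho^2\lesssim\Phi$ on $\mathbb D$, and by symmetry on the whole plane. In particular $|V\log|f(\pm1)||=|Q(\pm1)|/\rho(\pm1)^2\lesssim\Phi$.

*The resultant.* Assume that $a_0a_m\ne0$ and that the roots are simple. Under $V$, a root of $fg$ moves with velocity $-Q/(fg)'$. If $Q_{2m}$ is the coefficient of $z^{2m}$ in $Q$, the product formula for the resultant gives
$$V\log|\mathrm{Res}|=\frac{mQ_{2m}}{a_0a_m}-\sum_{f=0}\frac{Qg'}{f'g^2}-\sum_{g=0}\frac{Qf'}{g'f^2}.$$
Let $W=f'g-fg'$ and $\Omega=QW/(fg)^2$. The residues of $\Omega$ at the zeros of $f$ and of $g$ are, respectively,
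$$\frac{Q'}{f'g}-\frac{2Qg'}{f'g^2}\qquad\text{and}\qquad-\frac{Q'}{fg'}+\frac{2Qf'}{g'f^2}.$$
They sum to zero because $\Omega=O(z^{-2})$. Also $\sum_{fg=0}Q'/(fg)'=2mQ_{2m}/(a_0a_m)$. Together these show that $V\log|\mathrm{Res}|$ is the sum of the residues of $\Omega$ at the zeros of $f$.

Take a smooth $\chi:[0,1]\to[0,1]$, equal to 1 on $[0,1/3]$, with $\chi(1-x)=1-\chi(x)$. Put $\psi=\chi(|f|^2/\rho^2)$. Then $\psi(1/z)=1-\psi(z)$ and $|\bar\partial\psi|\lesssim|W|/\rho^2$. On the support of $\bar\partial\psi$ we have $|fg|\asymp\rho^2$. By Stokes' theorem and the symmetry $z\mapsto1/z$,
$$\big|V\log|\mathrm{Res}|\big|=\frac1\pi\Big|\int_{\mathbb C}\Omega\,\bar\partial\psi\Big|\lesssim\int_{\mathbb D}\frac{|Q||W|^2}{\rho^6}\lesssim\Phi,$$
since $|W|\lesssim\rho R_B/\ell_B$ on $B$. With (3), this proves the bound on $\mathrm{div}\,V$.

*The variation of $\rho$.* We use the $\bar\partial$ method familiar from the corona problem. The function
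$$\varphi=\frac{Vf}f-\frac{\psi Q}{fg}=-\frac{Vg}g+\frac{(1-\psi)Q}{fg}$$
is smooth on the Riemann sphere. It satisfies $\varphi(1/z)=-\varphi(z)$ and $\bar\partial\varphi=-Q\,\bar\partial\psi/(fg)$. Therefore
$$\varphi(z)=\frac1\pi\int_{\mathbb D}\bar\partial\varphi(\zeta)\Big[\frac1{z-\zeta}-\frac1{z^{-1}-\zeta}\Big]\,d^2\zeta,$$
because the difference of the two sides is holomorphic on the sphere and odd under $z\mapsto1/z$.

On $B$ we have $|\bar\partial\varphi|\lesssim\sigma_BR_B/(\ell_B\rho^3)$. The integral of $|z-\zeta|^{-1}$ over a set is at most a constant times the square root of its area. Split $B$ into the layers $u/2\le\rho<u$, where $u=2^i\mu_B\le2R_B$. By (4) and (7), the contribution of $B$ to $|\varphi(z)|$ is at most a constant times
$$\sigma_BR_B\sum_uu^{-3}\alpha_B(u)^{1/2}\lesssim\sigma_BR_B^2\sum_uu^{-4}\alpha_B(u)\lesssim\Phi_B.$$
Thus $|\varphi|\lesssim\Phi$.

Now $Vf=f\varphi+\psi Q/g$ and $Vg=-g\varphi+(1-\psi)Q/f$. Hence, at every point,
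$$|V\log\rho|\lesssim|\varphi|+|Q|/\rho^2\lesssim\Phi.$$
The function $\Phi$ is locally Lipschitz on $\{J\ne0\}$, and it depends on $a$ only through $\rho$. A uniform change of $\log\rho$ by at most $\epsilon$ changes $\log\Phi$ by at most $6\epsilon$. So $|V\Phi|\lesssim\Phi^2$. ∎

### 3.3. The upper bound

We may assume that $N$ is small, so that $u_B=\sigma_B^{1/2}/w_B\le1$ by (5). On the event $\mu_B>u_Bw_B$,
$$\langle\rho^{-4}\rangle_B\lesssim\sum_{i\ge1}(2^iu_Bw_B)^{-4}\alpha_B(2^iu_Bw_B).$$
Lemma 1 then gives
$$\mathbb E\min(1,\Phi_B)\lesssim u_B^{\kappa-2}+u_B^2\sum_{i\ge1}(2^iu_B)^{\kappa-4}\lesssim u_B^{\kappa-2}.$$
There are only $O(1)$ corner cells, so (5) yields $\mathbb E\min(1,\Phi)\lesssim N+N^{1/3}$.

Let $\gamma$ be the density of $a$. Since $|a|^2=c_0$ is the mean of $T$, (6) gives
$$|V\log\gamma|\lesssim\int_0^{n/2}|S|\lesssim N^2.$$
Put $\Theta=\min(1,(2-\Phi)_+)$. All the $\sigma_B$ are positive, so by (8) this cutoff vanishes near $\{J=0\}$. For smooth compactly supported $F$ with $|F|\le1$, integration by parts and Lemma 2 give
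$$\big|\mathbb E[\Theta\,\partial_\delta F(X)]\big|=\big|\mathbb E[F(X)(V\Theta+\Theta\,\mathrm{div}V+\Theta\,V\log\gamma)]\big|\lesssim\mathbb E\min(1,\Phi)+N^2.$$
Apply this to $F(\cdot+s\delta)$ and integrate over $0\le s\le1$. Removing $\Theta$ costs at most $2\,\mathbb E\min(1,\Phi)$. Hence $|\mathbb EF(X+\delta)-\mathbb EF(X)|\lesssim N^{1/3}$, which is the upper bound.

### 3.4. Near zeros on the circle and the lower bound

The covariances of $Z$ are
$$\mathbb EZ(t)\overline{Z(s)}=K(t-s),\qquad \mathbb EZ(t)Z(s)=K(t+s),\qquad K(u)=\frac{\sin(\pi(m+1)u/n)}{(m+1)\sin(\pi u/n)}. \tag{9}$$
Every fixed derivative of $K$, including $K$ itself, is $O(1/\mathrm{dist}(u,n\mathbb Z))$. Also $K(u)\to\sin(\pi u/2)/(\pi u/2)$ locally uniformly, with all derivatives.

**Lemma 3.** *Fix $0<h\le1$. Let $I_j\subset[0,n/2]$ be non-overlapping intervals of length $h$, let $0<\tau_j\le1$, and put $\Lambda=\sum\tau_j$. With probability at least $1-C_h\Lambda^{-1/2}$, there are $j$ and $t\in I_j$ with $|Z(t)|<\tau_j$.*

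*Proof.* We may assume that $\Lambda$ is large. Choose a large constant $C_1$, and then a large constant $C_2$. Discard the intervals within $C_2$ of $0$ or $n/2$, which changes $\Lambda$ by $O(1)$. Let
$$O=\sum_j\tau_j^{-1}\,\big|\{t\in I_j:|Z(t)|<\tau_j\}\big|.$$
By (9), $\mathbb EO\asymp\Lambda$.

Take $t\in I_i$ and $s\in I_j$ with $\tau_i\le\tau_j$. If $|t-s|\ge C_1$, the joint density of $Z(t),Z(s)$ differs from the product of its marginals by $O(|t-s|^{-1})$. The two indicators then have covariance $O(\tau_i^2\tau_j^2/|t-s|)$.

If $|t-s|<C_1$, the pair $Z(t),\ (Z(s)-Z(t))/(s-t)$ has bounded density, because the limiting process is non-degenerate. The joint probability is then $O(\tau_i^2\min(1,\tau_j^2/|t-s|^2))$. These pairs contribute $O(\Lambda)$ to the variance. Altogether,
$$\mathrm{Var}\,O\lesssim\Lambda+\sum_{i,j}\frac{\tau_i\tau_j}{1+\mathrm{dist}(I_i,I_j)}\lesssim\Lambda^{3/2},$$
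where the sum is split at distance $\sqrt\Lambda$. Chebyshev's inequality finishes the proof. ∎

To prove the lower bound in Theorem 1, let $N$ be large. If $|S(t)|\ge N^{2/3}$ at some $t$, the value at $t$ separates the two laws with error $O(N^{-2/3})$, since $T(t)\ge0$ has mean one.

Otherwise, cut $[0,n/2]$ into intervals of length $h$. An interval with $\max|S|>2\min|S|$ has $\max|S|\le2h\max|S'|$. By (6), such intervals contribute $O(\sqrt h\,N)$ to $N$. Fix $h$ so that this is at most $N/2$.

On each remaining interval $S$ has constant sign. Replacing $\delta$ by $-\delta$ if necessary, we may assume that those with $S<0$ contribute at least $N/4$. Apply Lemma 3 to them with $\tau_j=N^{-1/3}\min_{I_j}|S|^{1/2}$, so that $\Lambda\gtrsim N^{2/3}$. With probability $1-O(N^{-1/3})$, the function $T+S$ is negative somewhere, and $X+\delta$ lies outside the support of $X$. This completes the proof of Theorem 1. ∎

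## 4. Missing levels

Fix $r\ge1$ and $\epsilon>0$, and let $\epsilon n\le k\le(\frac12-\epsilon)n$. Suppose that $X_k,\dots,X_{k+r-1}$ are missing and all the other $X_l$ are observed. The missing data are equivalent to the alternating moments
$$M_i=\sum_{j=0}^{r-1}(-1)^jj^iX_{k+j},\qquad0\le i<r,$$
with $0^0=1$. Rescale them as
$$Y=\big(nM_0,\ (\log n)^2M_1,\ M_2,\dots,M_{r-1}\big)\in\mathbb R^r,$$
keeping only the first coordinate if $r=1$. Constants in this section may depend on $r$ and $\epsilon$.

**Theorem 2.** *(a) There is a function $\hat Y$ of the observed levels such that, for $\lambda\ge1$,*
$$\limsup_{n\to\infty}\mathbb P(|\hat Y-Y|>\lambda)\le C\lambda^{-1/4}.$$
*(b) If $\Gamma\subset\mathbb R^r$ depends measurably on the observed levels and has volume at most $v$, then*
$$\mathbb P(Y\in\Gamma)\le Cv^{1/(6r+1)}.$$

Part (a) recovers $M_0$ with error of order $1/n$ and $M_1$ with error of order $1/\log^2n$. Now apply (b) to a ball about $\hat Y$ intersected with a thin slab. This shows that neither rate can be improved. It also shows that no fixed linear combination outside the span of $M_0,M_1$ can be estimated with error tending to zero in probability.

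For $r\le2$ all the missing levels are therefore recoverable. For $r\ge3$ none of them is, since each involves $M_{r-1}$ with a non-zero coefficient.

*Proof.* Let $\delta$ be supported on the missing block, and let $M_i(\delta)$ be its moments. Put
$$G(t,k)=\frac1{n\sin(\pi(t-k)/n)}+\frac1{n\sin(\pi(t+k)/n)},\qquad d=|t-k|.$$
For $t\in[0,n/2]$ with $d\ge2r$, Taylor expansion of (1) in $k$ gives
$$S_\delta(t)=(-1)^k\sin(\pi t)\,\big[M_0(\delta)G+M_1(\delta)\,\partial_kG+O(|\delta|d^{-3})\big]. \tag{10}$$
Here $G=O(d^{-1})$ and $\partial_kG=O(d^{-2})$. For $d\le cn$ we also have $(t-k)G\asymp1$ and $d^2\partial_kG\asymp1$.

(a) Among all completions of the observed data that satisfy (2), choose the one whose missing block has least Euclidean norm. It exists and is unique because the completions form a non-empty closed convex set. Let $\hat Y$ be its rescaled moments, and let $\delta$ be its difference from $X$. Then $T+S_\delta\ge0$. Also $|\delta|$ is at most twice the norm of the true block, so $\mathbb E|\delta|\lesssim1$.

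For each side of $k$ and each sign, consider the intervals of length $2/3$ on which $\sin\pi t$ has that sign and modulus at least $1/2$. Keep those in the range $\sqrt n\le d\le cn$. This gives four deterministic families. Apply Lemma 3 to each family twice:

- with $\tau_j=\sqrt\lambda/n$, using only the intervals with $d\ge cn/2$;
- with $\tau_j=\sqrt\lambda/(\mathrm{dist}(k,I_j)\log n)$, using all the intervals.

In both cases $\Lambda\asymp\sqrt\lambda$. So with probability $1-O(\lambda^{-1/4})$, every family contains a point with $d\asymp n$ and $T\le\lambda/n^2$, and a point with $T\lesssim\lambda/(d\log n)^2$.

Whatever $\delta$ is, in one of the four families both main terms of (10) are non-positive. On that family $T+S_\delta\ge0$ implies
$$\frac{|M_0(\delta)|}d+\frac{|M_1(\delta)|}{d^2}\lesssim T(t)+\frac{|\delta|}{d^3}.$$
The two points give
$$n|M_0(\delta)|\lesssim\lambda+\frac{|\delta|}n,\qquad(\log n)^2|M_1(\delta)|\lesssim\lambda+\frac{|\delta|\log^2n}{\sqrt n}.$$
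The remaining moments are $O(|\delta|)$, and Markov's inequality completes (a).

(b) Let $\delta$ be deterministic, with rescaled moments $y\in[-\eta,\eta]^r$. Then $|\delta|\lesssim\eta$, and $|S_\delta|\lesssim\eta$ for $d\le2r$. For larger $d$, (10) gives
$$|S_\delta(t)|^{1/2}\lesssim\sqrt\eta\,\Big(\frac1{\sqrt{nd}}+\frac1{d\log n}+\frac1{d^{3/2}}\Big).$$
Hence $N(\delta)\lesssim\sqrt\eta$. The translation does not change the observed levels, so Theorem 1 gives
$$\mathbb P(Y\in\Gamma)\le\mathbb P(Y+y\in\Gamma)+C\eta^{1/6}.$$
Averaging over $y$ bounds the right side by $v/(2\eta)^r+C\eta^{1/6}$. Take $\eta=v^{6/(6r+1)}$. ∎

### 4.1. Changing the number of zeros

With one more zero in the first row, $c_m=0$. This is an exact linear relation in which every $X_k$ occurs, so any single missing $X_k$ is determined exactly. In the other direction we have the following bound.

**Corollary 1.** *Let the first row have $m+1+e$ independent $\mathcal N(0,1/(m+1+e))$ entries followed by zeros, where $0\le e\le m$. For every $k$ and every estimator $\hat X_k$ based on the other levels,*
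$$\mathbb P\big(|\hat X_k-X_k|\le v(e+1)/n\big)\le Cv^{1/7}.$$

*Proof.* Put
$$\tilde D(t)=D(t)\Big(\frac{\sin(\pi(e+1)t/n)}{(e+1)\sin(\pi t/n)}\Big)^2.$$
The cosine polynomial $x[\tilde D(t-k)+\tilde D(t+k)]$, with only one term if $k=0$, has degree at most $m+e$. Adding it to $T$ changes $X_k$ by $x$ and no other level. The integral of the square root of its modulus is $O(\sqrt{|x|n/(e+1)})$.

Theorem 1 is a statement about the law of $T$. It therefore applies with $m+e$ in place of $m$, after rescaling $t$ by a factor at most 2. Average over $x$ as in Theorem 2(b). ∎

Thus, if the fraction of zeros stays below a constant less than $1/2$, not even one missing level can be restored. The ensemble of [4] lies at the threshold.

### 4.2. Comparison with linear estimates

In the original ensemble the $c_l$, $0\le l\le m$, are uncorrelated. Their variances are $2/(m+1)$ for $l=0$ and $(m+1-l)/(m+1)^2$ otherwise. The inverse covariance of $X$ is therefore the quadratic form
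$$\mathcal Q(\delta)=\sum_{l=0}^m s_l^2/\mathrm{Var}\,c_l,$$
where $s_l$ are the Fourier coefficients of $S_\delta$.

For the unit vector at $k=0$ we have $s_l=1/n$ and $\mathcal Q\sim\frac14\log n$. The best affine estimate of $X_0$ from the other levels thus has mean square error asymptotic to $4/\log n$.

For $\delta_k=\delta_{k+1}=1$, with all other entries zero, $s_l=O((m+1-l)/n^2)$ and $\mathcal Q=O(1)$. If these two levels are missing, the Cauchy–Schwarz inequality shows that every affine estimate of either has mean square error at least $1/\mathcal Q\gtrsim1$. Their recovery in Theorem 2 is a nonlinear effect.

## 5. The trivial eigenvalue

By Proposition 1, given $E_1,\dots,E_m$, the possible values of $E_0^2$ form an interval $[L,U]$. For $n=3$ it is $[0,4E_1^2]$.

**Theorem 3.** *For $x,y>0$, as $n\to\infty$,*
$$\mathbb P\big(n(E_0^2-L)\ge x,\ n(U-E_0^2)\ge y\big)\longrightarrow\exp\Big(-\frac{\sqrt x+\sqrt y}{\sqrt{12\pi}}\Big).$$

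*Proof.* Let $D_\pm$ be the positive and negative parts of $D$, and put $\tau=((xD_++yD_-)/n)^{1/2}$. Call $t\in[0,n/2]$ a *hit* if $|Z(t)|<\tau(t)$. By (1) and (2), the event in the theorem is that there is no hit. Averaging over the fast factor $\sin\pi t$ gives
$$\int_0^{n/2}\tau\,dt\to\frac{\sqrt x+\sqrt y}{\pi^2}\int_0^{\pi/2}\sqrt{\sin\theta}\,d\theta\int_0^{\pi/2}\frac{d\theta}{\sqrt{\sin\theta}}=\frac{\sqrt x+\sqrt y}\pi. \tag{11}$$

*Reduction to a net.* Fix a small $\epsilon>0$. Let $\mathcal I$ be the union of the intervals $[j+\epsilon,j+1-\epsilon]$ with $\epsilon n\le j\le(\frac12-\epsilon)n$. We have $\tau\lesssim(n(1+t))^{-1/2}$, with an extra factor $\sqrt\epsilon$ within $\epsilon$ of a non-zero integer. Each unit interval meets $O(1)$ cells, on which $w_B\asymp1$. By Lemma 1, a hit outside $\mathcal I$ has probability $O(\sqrt\epsilon)+o(1)$. The same bound holds for the part of (11) outside $\mathcal I$.

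On $\mathcal I$ we have $\tau\asymp1/n$ and $|\tau'|\lesssim\tau$, with constants depending on $\epsilon$. Cut $\mathcal I$ into intervals $[s,s+h]$ with $h\asymp n^{-2/3}$. Let $\mathcal G$ be the event that $\sup|Z''|\le\log n$. By Cauchy's estimate and the Gaussian tails of $R_B$, its complement has probability smaller than any power of $1/n$. On $\mathcal G$, linearizing $Z$ on $[s,s+h]$ makes an error $o(1/n)$.

For small $\eta>0$, let $\mathcal A_s$ be the event that $\eta<|Z'(s)|<1/\eta$ and
$$Z(s)=-uZ'(s)+iv\frac{Z'(s)}{|Z'(s)|}\quad\text{with}\quad\eta h<u<(1-\eta)h,\quad|v|<(1-\eta)\tau(s).$$
Let $\mathcal A_s^+\supset\mathcal A_s$ be the event that $Z(s)$ lies within $(1+\eta)\tau(s)$ of the segment $-[0,h]Z'(s)$. On $\mathcal G$, the event $\mathcal A_s$ produces a hit at $s+u$, and any hit in $[s,s+h]$ implies $\mathcal A_s^+$.

By (9), $Z(s)$ and $Z'(s)$ converge, uniformly in $s$, to independent circular complex Gaussians of variances $1$ and $\pi^2/12$. Both events therefore have probability
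$$(1+O(\eta)+o(1))\,\frac{2\tau(s)h}\pi\,\mathbb E|Z'(s)|=(1+O(\eta)+o(1))\sqrt{\frac\pi{12}}\;\tau(s)h. \tag{12}$$
So the probability of no hit in $\mathcal I$ differs by $O(\eta)+o(1)$ from the probability that no $\mathcal A_s$ occurs.

*Factorial moments.* Fix $p$, consider $p$-tuples of distinct net points, and put $\Delta=\log^{-2}n$. On $\mathcal G$, two events $\mathcal A_s,\mathcal A_{s'}$ with $0<|s-s'|\le\Delta$ cannot both occur. Their hits $t,t'$ would be at least $2\eta h$ apart, and then
$$|Z(t)-Z(t')|\ge\eta|t-t'|/2\ge\eta^2h,$$
which is much larger than $1/n$. Tuples containing such a pair contribute $o(1)$ to the $p$th factorial moment.

For $\Delta$-separated $s_1,\dots,s_p$, we claim that the joint density of the variables $Z(s_i),Z'(s_i)$ is $O(\Delta^{-C})$. The $2p$ points $\zeta=e^{\pm2\pi is_i/n}$ are at mutual distances $\gtrsim\Delta/n$. Put $q=\lfloor m/2\rfloor$ and $q_0=\lfloor m/(10p)\rfloor$. For each pair $\zeta\ne\zeta'$, choose $q'\le q_0$ with $|\zeta^{q'}-\zeta'^{\,q'}|\gtrsim\Delta$. Consider
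$$F_\zeta(z)=\frac1q\sum_{j<q}(z/\zeta)^j\prod_{\zeta'\ne\zeta}(z^{q'}-\zeta'^{\,q'})^2\qquad\text{and}\qquad F_\zeta(z)\big((z/\zeta)^{q_0}-1\big).$$
These polynomials have degree at most $m$ and coefficient norm $O(m^{-1/2})$. They vanish to second order at every $\zeta'\ne\zeta$. At $\zeta$, their values and their derivatives divided by $n$ form a triangular matrix with bounded entries and diagonal entries $\gtrsim\Delta^C$ in modulus.

Any bounded values of $Z(s_i),Z'(s_i)$ are therefore attained by a polynomial with $\sqrt m\,|a|\lesssim\Delta^{-C}$. Its coefficients may be taken real, since the data are symmetric under conjugation. This bounds the smallest eigenvalue of the covariance matrix below by a power of $\Delta$, and proves the claim.

Consequently $\mathbb P(\bigcap_i\mathcal A_{s_i})\lesssim\Delta^{-C}(h/n)^p$. Tuples with two points within $\sqrt n$ contribute $O(n^{-1/2}\Delta^{-C})=o(1)$. For all other tuples, (9) shows that the covariance matrix is block diagonal up to $o(1)$, so
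$$\mathbb P\Big(\bigcap_i\mathcal A_{s_i}\Big)=(1+o(1))\prod_i\mathbb P(\mathcal A_{s_i}).$$
The number of events $\mathcal A_s$ that occur is thus asymptotically Poisson, with mean $\sum_s\mathbb P(\mathcal A_s)$. Let $n\to\infty$, then $\eta\to0$, then $\epsilon\to0$. By (11) and (12), this mean tends to $(\sqrt x+\sqrt y)/\sqrt{12\pi}$. ∎

By Corollary 1 with $e=0$, no estimate of $E_0^2$ from the other levels achieves an error of smaller order than the width of this window.

## 6. Summary and discussion

For Gaussian reverse cyclic matrices with $(n-1)/2$ consecutive zeros, the inequality found in [4] at $n=3$ is the first instance of the positivity condition (2). At large $n$ this condition is nearly violated at the deep minima of $T$. Those minima fix two alternating moments of any bounded block of consecutive bulk levels. Theorem 1 shows that they fix no other linear combination.

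The effect sets in slowly. Each limiting distance in Theorem 3 has median $12\pi\log^22\approx18$. At $n=101$ this suggests walls at distance about $0.18$ from $E_0^2$, a quantity of mean one.

The recovery procedure uses the wave numbers of the levels, so our results do not conflict with the Poisson spacings observed in [4]. We have not treated the unordered spectrum or non-Gaussian entries, and we do not claim that the exponents $1/3$ in Theorem 1 are optimal.
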